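# On the Optimum Speed of Extrapolation Methods for Large Singular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stable extrapolation can shorten a stationary iteration for large singular linear systems. To a sequence of iteration matrices with uniformly bounded powers, such as those given by regular splittings of irreducible Markov chains, we attach a number $V\in[1,\infty]$, the derivative at $1$ of the Green function of its limit spectrum. Periodic complex extrapolation parameters accelerate the iteration by any factor below $V$, up to an additive error that tends to zero uniformly over all large systems. Suppose also that the iteration has a cutoff that survives averaging, as reversible Markov chains with a total variation cutoff do. Then, for large systems and small tolerances, no semi-iterative method that is stable under small perturbations gains more than the factor $V$. For the Gauss-Seidel method on a random walk with downward probability $q>1/2$, we find $V$ in closed form and show that the best stable stationary parameter is, in the limit, $1+q$. This explains a discrepancy between theory and experiment reported by Wang and Song.

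*Mathematics subject classification:* 65F10, 60J22, 30C85.

*Key words:* Singular systems, Extrapolation, Semi-iterative methods, Markov chains, Cutoff, Green function.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a solvable linear system with a singular square matrix $A$. A splitting $A=M-N$ with nonsingular $M$ gives the basic iteration
$$y^{k+1}=Ty^k+M^{-1}b,\qquad T=M^{-1}N. \tag{1.2}$$
Throughout, $\operatorname{index}(I-T)=1$. Given nonzero complex parameters $\omega_k$, the extrapolation method is
$$x^{k}=x^{k-1}+\omega_kM^{-1}(b-Ax^{k-1}),\qquad k=1,2,\dots. \tag{1.3}$$
It is called *stationary* if the parameters are constant, and *periodic* if they repeat cyclically.

Let $X$ be the range of $I-T$, and let $S$ be the restriction of $T$ to $X$. There is exactly one solution $x^*$ with $x^0-x^*\in X$, and
$$x^k-x^*=\varphi_k(S)(x^0-x^*), \tag{1.4}$$
where $\varphi_k(\mu)=\prod_{j\le k}(1-\omega_j+\omega_j\mu)$. More generally, any sequence of polynomials with $\deg\varphi_k\le k$ and $\varphi_k(1)=1$ defines a *semi-iterative method* through (1.4).

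The classical theory chooses the parameters from the eigenvalues of $S$. Stationary extrapolation was studied in this way by Hadjidimos [9], Song [19], and Wang and Song [22]. For semi-iterative methods, the best asymptotic convergence factor is $e^{-g(1)}$, where $g$ is the Green function of a set containing the eigenvalues [5, 6, 16].

The experiments in [22] show that this theory can fail to minimize the work. For a random walk with 3000 states, the extrapolated Gauss-Seidel method takes 383 steps with the optimum parameter $1.21951$. It takes only 224 steps with the parameter $1.9$, although the convergence factor rises from $0.22$ to $0.9$. Nearly all the steps are spent before the asymptotic factor takes effect. So the question behind [22] remains: by what factor can extrapolation reduce the *number of steps* for a large singular system?

To answer it, we consider a sequence of systems, indexed by $n$, whose operators $S_n$ have uniformly bounded powers. Its *limit spectrum* is
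$$K=\{1\}\cup\Big\{\mu\in\mathbb C:\ \limsup_{n\to\infty}\|(\mu I-S_n)^{-1}\|=\infty\Big\}. \tag{1.5}$$
The Green function $g_K$ vanishes at $1$, so the classical factor carries no information. We show that its place is taken by
$$V(K)=\lim_{r\downarrow1}\frac{g_K(r)}{r-1}\in[1,\infty].$$
The main results are as follows.

* For each $V_0<V(K)$, a stable periodic method achieves in $k$ steps the accuracy that (1.2) guarantees from step $V_0k$ on. The additive loss tends to zero with $k$, uniformly for large $n$ (Theorem 2.1). No normality, positivity or regularity of $K$ is assumed.
* If (1.2) has a cutoff at $t_n$ steps in the sense of Definition 2.2, the optimum count over all stable semi-iterative methods is $t_n/V(K)$, in the limit $n\to\infty$ followed by tolerance $\to0$ (Theorem 2.3). This covers all reversible Markov chains with a total variation cutoff (Theorem 3.1). Neither stability nor cutoff can be omitted.
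* For the Gauss-Seidel example of [22] with $q>1/2$, both the stationary optimum and the overall optimum among stable methods are explicit (Theorem 3.2).

The set (1.5) is essentially the Godunov-Ryabenkii spectrum of a family [18, 21]. It is well known that nonnormality delays convergence and that Fourier analysis or pseudospectra can describe the delay better than eigenvalues; see [7, 21], and [8, 13] for GMRES. Those works give upper bounds or treat particular methods and model problems. Jeltsch and Nevanlinna [10] found the largest stability disc of explicit Runge-Kutta methods, which corresponds to the case where $K$ is a disc. Nagy and Totik [15] showed that the normal derivative of the Green function is the sharp constant in Bernstein's inequality at smooth boundary points, and Lemma 2.3 is a variant of their result. On Ramanujan graphs of degree $d$, non-backtracking polynomials are known to shorten the cutoff time by the factor $d/(d-2)$ [14]. We have not found the general optimum in the literature.

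Section 2 proves the general theorems. Section 3 applies them to Markov chains and compares them with the experiments in [22].

## 2. Determination of the Optimum Acceleration Factor

Each complex space $X_n\ne\{0\}$ carries an arbitrary norm, and we assume that
$$\|S_n^j\|\le C_0\qquad\text{for all } n \text{ and } j\ge0. \tag{2.1}$$
Let $e$ be the vector of ones. For a regular splitting of an irreducible singular M-matrix with $Ae=0$, the matrix $T$ is stochastic, so (2.1) holds with $C_0=1$ in the maximum norm. If instead $e^TA=0$, it holds in the norm $\|Mx\|_1$. The letter $C$ denotes constants independent of $n$ and of the iteration index.

**Definition 2.1.** A semi-iterative method $(\varphi_k)$ is *stable* if there are $C$ and $n_0$ such that $\|\varphi_k(S_n+E)\|\le C$ for all $k\ge1$, all $n\ge n_0$ and all operators $E$ on $X_n$ with $\|E\|\le1/k$. Its iteration count is
$$k_n(\varepsilon)=\min\{k:\|\varphi_k(S_n)\|\le\varepsilon\}.$$

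The basic iteration is stable. For periodic methods, stability just means uniform boundedness (Lemma 2.2).

Let $\mathcal D$ be the closed unit disc. For a compact set $K\subset\mathcal D$ containing $1$, put
$$K_\eta=\{\mu\in\mathcal D:\operatorname{dist}(\mu,K)\le\eta\},$$
$$g_K(\mu)=\sup\Big\{\tfrac1k\log|f(\mu)|:\ k\ge1,\ \deg f\le k,\ \max_K|f|\le1\Big\}, \tag{2.2}$$
where $f$ runs over polynomials. If $K$ has positive capacity, then in the unbounded component of its complement $g_K$ is the Green function with pole at infinity [17, Section 5.5]. Define
$$V(K)=1+\frac1\pi\int_{-\pi}^{\pi}\frac{g_K(e^{i\phi})}{|e^{i\phi}-1|^2}\,d\phi. \tag{2.3}$$

**Lemma 2.1.** *The following statements hold.*

(i) *$V(K)=\lim_{r\downarrow1}g_K(r)/(r-1)$, and $V(K_\eta)\uparrow V(K)$ as $\eta\downarrow0$.*

(ii) *$V(K)=1$ if and only if $K$ contains the unit circle.*

(iii) *If $V(K)<\infty$, then $g_K(\mu)\le C|\mu-1|$ for $|\mu-1|\le1$.*

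*Proof.* The components of $K_\eta$ are nondegenerate continua. Hence $g=g_{K_\eta}$ is continuous and subharmonic in $\mathbb C$, and $g-\log|\mu|$ is bounded and harmonic for $|\mu|>1$. Therefore
$$g(\mu)\le\log^+|\mu|+\frac1{2\pi}\int_{-\pi}^\pi\frac{\big|1-|\mu|^2\big|}{|e^{i\phi}-\mu|^2}\,g(e^{i\phi})\,d\phi\qquad(|\mu|\ne1), \tag{2.4}$$
with equality for $|\mu|>1$.

By (2.2), $g_{K_\eta}\uparrow g_K$ pointwise. Monotone convergence gives the second claim of (i), and also equality in (2.4) for $g_K$ when $|\mu|>1$. The first claim follows because $r/|e^{i\phi}-r|^2$ increases to $1/|e^{i\phi}-1|^2$ as $r\downarrow1$.

If $K$ contains the circle, $g_K$ vanishes there. Otherwise $K$ misses an open arc. At each point $\zeta$ of this arc, a suitable multiple of $1+\bar\zeta\mu$ shows that $g_K(\zeta)>0$. This proves (ii).

For (iii), let $0<\rho\le1$ and $\Delta=\{|\mu-1|<2\rho\}$. The area integral over $\Delta$ of the kernel in (2.4) is at most $C\rho^3/|e^{i\phi}-1|^2$. Indeed, if $|e^{i\phi}-1|\ge4\rho$, the kernel is at most $32\rho/|e^{i\phi}-1|^2$. Otherwise it is at most $4/|e^{i\phi}-\mu|$, whose integral is $O(\rho)$. Thus the integral of $g$ over $\Delta$ is at most $CV(K)\rho^3$. Since $g\ge0$, the mean value inequality gives $g(\mu)\le CV(K)\rho$ for $|\mu-1|=\rho$. Now let $\eta\downarrow0$. □

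From now on $K$ is the set (1.5), and
$$\delta_n(\mu)=\min_{\|x\|=1}\|(\mu I-S_n)x\|=\|(\mu I-S_n)^{-1}\|^{-1}.$$
We use the standard fact that $\mu$ is an eigenvalue of $S_n+E$ for some $E$ of norm $\delta_n(\mu)$. To obtain $E$, take a minimizer $x$ and a functional $\ell$ with $\|\ell\|=\ell(x)=1$, and put $Eu=\ell(u)(\mu I-S_n)x$.

**Lemma 2.2.** *The following statements hold.*

(i) *$K$ is a compact subset of $\mathcal D$. For every $\eta>0$ there is $n_0$ such that the spectrum of $\mathbf S=\bigoplus_{n\ge n_0}S_n$, acting on the $\ell^\infty$-sum of the $X_n$, lies in $K_\eta$.*

(ii) *A stable method satisfies $|\varphi_k|\le C$ on $K$ for all $k$.*

(iii) *A method of period $m$, with $s=\varphi_m$, is stable if and only if $\|s(S_n)^j\|$ is bounded uniformly for all $j$ and all large $n$.*

*Proof.* The functions $\delta_n$ are 1-Lipschitz, so the zero set of $\liminf\delta_n$ is closed. By (2.1), this set and the spectrum of $\mathbf S$ lie in $\mathcal D$. By equicontinuity, on the compact set $\{\mu\in\mathcal D:\operatorname{dist}(\mu,K)\ge\eta\}$ the $\delta_n$ have a common positive lower bound for all large $n$. This gives (i).

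For fixed $k$ and $\mu\in K\setminus\{1\}$, there is $n\ge n_0$ with $\delta_n(\mu)\le1/k$. Then $\varphi_k(\mu)$ is an eigenvalue of an admissible $\varphi_k(S_n+E)$, which gives (ii).

Necessity in (iii) is clear. Sufficiency is the Kreiss-Strang perturbation argument [18]. Suppose $\|s(S_n)^j\|\le C_1$. For $\|E\|\le1$ we have $\|s(S_n+E)-s(S_n)\|\le C\|E\|$, and hence
$$\|s(S_n+E)^j\|\le C_1(1+C_1C\|E\|)^j.$$
The incomplete cycle contributes only a bounded factor. □

The next lemma produces a polynomial with nearly the largest possible derivative at $1$.

**Lemma 2.3.** *If $0<V_0<V(K)$, there is a polynomial $f$ with $f(1)=1$, $|f|\le1$ on $K$, and real derivative $f'(1)>V_0\deg f$.*

*Proof.* Choose $\eta$, $V_1$ and $\theta>0$ with $(1+\theta)V_0<V_1<V(K_\eta)$, and write $L=K_\eta$, $g=g_L$. Near $1$ the set $L$ coincides with $\mathcal D$, so $g$ extends harmonically from outside across an arc through $1$. By Lemma 2.1(i), there is $\kappa\in(0,\eta)$ such that the radial derivative of $g$ exceeds $V_1$ whenever $|\mu|>1$ and $|\mu-1|<2\kappa$. By continuity, fix $\rho\in(1,1+\kappa)$ with
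$$g(\rho\mu)<\theta\kappa^2/16\qquad(\mu\in L).$$

Let $\Phi_m$ be a Fekete polynomial of $L$ of degree $m$, scaled so that $\max_L|\Phi_m|=1$. Then $m^{-1}\log|\Phi_m|\le g$. Moreover, $m^{-1}\log|\Phi_m|\to g$ locally uniformly in $|\mu|>1$ [17, Theorem 5.5.7]. These functions are harmonic there, so their derivatives converge too. Put
$$\psi(\mu)=\Phi_m(\rho\mu)\Big(\frac{1+\mu}{2}\Big)^{\lfloor\theta m\rfloor}.$$

If $\mu\in L$ and $|\mu-1|\ge\kappa$, then $|1+\mu|/2\le e^{-\kappa^2/8}$, so $|\psi(\mu)|<1$ for large $m$. On the other hand, $|\psi(1)|>1$ for large $m$, since $g(\rho)>0$. Hence $|\psi|$ attains its maximum over $L$ at a point $\zeta$ with $|\zeta-1|<\kappa$. By the maximum principle, $|\zeta|=1$.

The tangential derivative of $\log|\psi|$ vanishes at $\zeta$. So $\zeta\psi'(\zeta)/\psi(\zeta)$ is real and equals the radial derivative, which is at least $mV_1$ for large $m$. Since $\zeta K\subset L$ and $\deg\psi\le(1+\theta)m$, the polynomial $f(\mu)=\psi(\zeta\mu)/\psi(\zeta)$ has the required properties. □

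The bound $|f|\le1$ on $K$ does not by itself control the powers of $f(S_n)$. We gain this control by adding a small proportion of damping steps, and comparing the result with an average of powers of $S_n$.

For a power series $u$, let $\|u\|_W$ be the sum of the moduli of its coefficients, so that $\|u(S_n)\|\le C_0\|u\|_W$. For $c,\gamma>0$, let
$$h(\mu)=\big(1+c(1-\mu)\big)^{-\gamma}. \tag{2.5}$$
The coefficients of $h^j$ form a negative binomial distribution with mean $j\gamma c$ and variance $j\gamma c(1+c)$. Also,
$$|h(\mu)|\le\big(1+c^2|1-\mu|^2\big)^{-\gamma/2}\qquad(\mu\in\mathcal D). \tag{2.6}$$
The distribution is unimodal, so $\|(1-\mu)h^j\|_W$ is twice its largest coefficient. By (2.6) and Cauchy's formula, that coefficient is $O(j^{-1/2})$. Splitting $h^j$ into three factors gives the second of the bounds
$$\|(1-\mu)h^j\|_W=O(j^{-1/2}),\qquad\|(1-\mu)^3h^j\|_W=O(j^{-3/2}). \tag{2.7}$$

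**Lemma 2.4.** *Let $f$ be a polynomial with $f(1)=1$, $f'(1)>0$ and $|f|\le1$ on $K$. For each sufficiently large integer $l$, there is a polynomial $s$, equal to $f^l$ times a factor of degree $O(l^{2/3})$, with the following properties.*

(i) *$s(1)=1$, and $s'(1)=lf'(1)+O(l^{2/3})$ is real.*

(ii) *For some $n_0$ and some $h$ of the form (2.5) with $h'(1)=s'(1)$,*
$$\sup_{n\ge n_0}\|s(S_n)^j-h(S_n)^j\|\to0\qquad(j\to\infty).$$

*Proof.* Write $\log f(e^\zeta)=m_1\zeta+m_2\zeta^2/2+O(\zeta^3)$, where $m_1=f'(1)$ and $m_2$ may be complex. Put $r=\lceil l^{2/3}\rceil$ and $\beta=-2lm_2/r^2$. Take $l$ so large that $|\beta|<1$, and set
$$s(\mu)=f(\mu)^l\cdot\frac{1+\mu}2\cdot\frac{(1+\mu^r)^2+\beta(1-\mu^r)^2}{4}.$$
By the parallelogram law, the last factor has modulus at most $1$ on $\mathcal D$. Thus $|s|<1$ on $K\setminus\{1\}$. A direct expansion gives
$$\log s(e^\zeta)=a_1\zeta+\tfrac12a_2\zeta^2+O(\zeta^3),\qquad a_1=lm_1+r+\tfrac12,\quad a_2=\tfrac12r^2+\tfrac14.$$
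This proves (i).

For large $l$ we have $a_2>a_1$, so we can choose $c,\gamma>0$ with $\gamma c=a_1$ and $\gamma c(1+c)=a_2$. Then $s-h=(1-\mu)^3u$, where $u$ is analytic in a neighbourhood of $\mathcal D$. By (2.6), $|s|<1$ at all points of $\mathcal D\setminus\{1\}$ close to $1$. By compactness, $|s|<1$ on $K_\eta\setminus\{1\}$ for some $\eta>0$.

Take $n_0$ and $\mathbf S$ from Lemma 2.2(i). Let $\mathcal A$ be the commutative unital Banach algebra generated by $\mathbf S$, and put $\mathbf s=s(\mathbf S)$, $\mathbf h=h(\mathbf S)$. A character of $\mathcal A$ maps $\mathbf S$ to a point $\mu$ in the polynomial hull of its spectrum. By the maximum principle, either $\mu=1$, or both $|s(\mu)|<1$ and $|h(\mu)|<1$.

We now use Wiener's lemma with algebra-valued coefficients, as in [2]. Let $\mathcal B$ be the Banach algebra of power series in $w$ with absolutely summable coefficients in $\mathcal A$. A character of $\mathcal B$ consists of a character of $\mathcal A$ and a value $w\in\mathcal D$. By (2.7),
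$$\Psi(w)=I-w\sum_{j\ge0}w^j(\mathbf s-\mathbf h)\mathbf h^j$$
belongs to $\mathcal B$. Its value at a character is $1$ if $\mu=1$, and otherwise it is
$$\frac{1-ws(\mu)}{1-wh(\mu)}\ne0.$$
Hence $\Psi^{-1}=\sum_i\mathbf c_iw^i$ with $\sum_i\|\mathbf c_i\|<\infty$. Formal inversion shows that $\mathbf c_0=I$ and $\mathbf c_i\in(I-\mathbf S)\mathcal A$ for $i\ge1$.

The identity $(I-w\mathbf h)\Psi=I-w\mathbf s$ now yields
$$\mathbf s^j-\mathbf h^j=\sum_{i=1}^j\mathbf c_i\mathbf h^{j-i}.$$
The $i$th term has norm at most $C_0\|\mathbf c_i\|$. For fixed $i$, it tends to zero as $j\to\infty$ by (2.7). Dominated convergence proves (ii). □

We can now prove the first main result.

**Theorem 2.1.** *Assume (2.1), and let $0<V_0<V(K)$. There is a stable periodic extrapolation method, with parameters depending only on $K$ and $V_0$, such that*
$$\|\varphi_k(S_n)\|\le\sup_{j\ge V_0k}\|S_n^j\|+\varepsilon_k\qquad(k\ge1,\ n\ge n_0). \tag{2.8}$$
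*Here $n_0$ is a suitable index, and the sequence $\varepsilon_k\to0$ does not depend on $n$.*

*Proof.* Apply Lemma 2.4 to the polynomial from Lemma 2.3. Take $l$ so large that $s'(1)>V_0m$, where $m=\deg s$. If $\mu_1,\dots,\mu_m$ are the zeros of $s$, repeat the parameters $\omega_i=1/(1-\mu_i)$ periodically, in any fixed order. Then $\varphi_m=s$, and the method is stable by Lemmas 2.4(ii) and 2.2(iii).

For $k=jm+i$ with $0\le i<m$, we have
$$\varphi_k=s^j\big(1+(1-\mu)u_i\big) \tag{2.9}$$
with fixed polynomials $u_i$. Lemma 2.4 and (2.7) therefore give $\|\varphi_k(S_n)-h(S_n)^j\|\to0$, uniformly for $n\ge n_0$.

The operator $h(S_n)^j$ is the expectation of $S_n^Y$, where $Y$ has mean $js'(1)$ and variance $O(j)$. By Chebyshev's inequality, the probability that $Y<V_0k$ is $O(1/j)$. This proves (2.8). □

If $K$ is symmetric about the real axis, we may replace $f$ by $f(\mu)\overline{f(\bar\mu)}$. Then $s$ is real, and the nonreal parameters occur in conjugate pairs.

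For periodic methods there is a converse that needs no further hypothesis. Such a method with a positive mean parameter follows the basic iteration at a speed equal to that mean.

**Theorem 2.2.** *Assume (2.1), and let $\bar\omega$ be the mean of the parameters of a stable periodic method.*

(i) *If $V(K)<\infty$, then $\bar\omega$ is real and $\bar\omega\le V(K)$.*

(ii) *If $\bar\omega>0$ and $x^0=y^0$, then for all large $n$ and all $k\ge1$,*
$$\|x^k-y^{\lfloor\bar\omega k\rfloor}\|\le C\sqrt k\,\|M^{-1}(b-Ax^0)\|.$$

*Proof.* Let $m$ be the period and $s=\varphi_m$, so that $s'(1)=m\bar\omega$. Lemma 2.2(ii), applied to the powers of $s$, gives $|s|\le1$ on $K$. Hence $\log|s|\le mg_K$, and Lemma 2.1(i) yields $\operatorname{Re}\bar\omega\le V(K)$. If $\operatorname{Im}\bar\omega\ne0$, then $\log|s(e^{i\phi})|$ exceeds a positive multiple of $|\phi|$ on one side of $0$. The integral (2.3) then diverges. This proves (i).

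For (ii) we argue as in Chernoff's lemma [4]. Put $J=\lfloor\bar\omega k\rfloor$. By (1.4), it suffices to bound the polynomial $(\varphi_k-\mu^J)/(1-\mu)$ at $S_n$. By (2.9), replacing $\varphi_k$ with $s^j$ changes this operator by $O(1)$.

Choose $h$ of the form (2.5) with $h'(1)=s'(1)$. Then $s-h=(1-\mu)^2u$ with $\|u\|_W<\infty$, and
$$\frac{s^j-h^j}{1-\mu}=u\sum_{i<j}s^{j-1-i}(1-\mu)h^i.$$
At $S_n$ this is $O(\sqrt j)$, by stability and (2.7). Finally, $\|(h^j-\mu^J)/(1-\mu)\|_W$ is the expectation of $|Y-J|$, where $Y$ has generating function $h^j$. Since $Y$ has mean $J+O(1)$ and variance $O(j)$, this is $O(\sqrt k)$. □

To obtain a lower bound for all stable methods, we consider iterations that converge abruptly after a long delay.

**Definition 2.2.** The basic iteration has a *cutoff* at $t_n\to\infty$ if, for every $\theta\in(0,1)$,
$$\sup_{j\ge(1+\theta)t_n}\|S_n^j\|\to0 \tag{2.10}$$
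and
$$\liminf_{n\to\infty}\frac1{t_n}\Big\|\sum_{(1-\theta)t_n\le j<(1-\theta/2)t_n}S_n^j\Big\|>0. \tag{2.11}$$

Condition (2.11) says that the error shortly before step $t_n$ cannot be removed by averaging the iterates.

**Theorem 2.3.** *Assume (2.1) and a cutoff at $t_n$. Then every stable semi-iterative method satisfies*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\frac{k_n(\varepsilon)}{t_n}\ge\frac1{V(K)}. \tag{2.12}$$
*Conversely, for each $0<V_0<V(K)$, a stable periodic extrapolation method satisfies $\limsup_nk_n(\varepsilon)/t_n\le1/V_0$ for every $\varepsilon>0$.*

*Proof.* The converse follows from (2.8) and (2.10).

Suppose that (2.12) fails, so that $V=V(K)<\infty$. Along a subsequence there are integers $k_n\ge1$ with
$$k_n/t_n\to\lambda<1/V,\qquad\|\varphi_{k_n}(S_n)\|\to0.$$
Since $V\ge1$, we may assume that $k_n\le t_n$. Fix $\theta\in(0,1)$ with $\lambda V<1-\theta$. We rescale the resolvent and the polynomial near $1$ by putting $\mu_n(z)=e^{-z/t_n}$.

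*Step 1: the resolvent.* Choose unit vectors $x_n$ and unit functionals $\ell_n$ attaining the norm in (2.11). The functions
$$a_n(u)=\ell_n\big(S_n^{\lfloor ut_n\rfloor}x_n\big),\qquad u\ge0,$$
are bounded by $C_0$. Pass to a weak-\* limit $a$ in $L^\infty(0,\infty)$. By (2.10), $a$ vanishes on $(1,\infty)$. By (2.11), the right endpoint $u_0$ of its support satisfies $u_0\ge1-\theta$.

With $J_n=\lceil2t_n\rceil$, we have $\|S_n^j\|\le C_0\|S_n^{J_n}\|^{\lfloor j/J_n\rfloor}$ and $\|S_n^{J_n}\|\to0$. So, for each fixed $z\in\mathbb C$, the Neumann series below converges for large $n$, and its terms with $j\ge J_n$ contribute $o(1)$. Thus
$$F_n(z):=\frac1{t_n}\ell_n\big((\mu_n(z)I-S_n)^{-1}x_n\big)=\frac1{t_n}\sum_{j\ge0}e^{(j+1)z/t_n}\ell_n(S_n^jx_n)$$
converges to
$$F(z)=\int_0^1e^{zu}a(u)\,du.$$

*Step 2: the polynomial.* Put $Q_n(z)=\varphi_{k_n}(\mu_n(z))$. By Lemma 2.2(ii) and (2.2),
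$$|Q_n(z)|\le C\exp\big(k_ng_K(\mu_n(z))\big).$$
By Lemma 2.1(iii) and Montel's theorem, a subsequence converges locally uniformly to an entire function $Q$ of exponential type, with $Q(0)=1$. Lemma 2.1(i) gives
$$|Q(-x)|\le Ce^{\lambda Vx}\qquad(x>0). \tag{2.13}$$

*Step 3: $Q$ is small where $F$ is large.* Suppose $|F_n(z)|\ge1$. Then
$$\delta:=\delta_n(\mu_n(z))\le\frac1{t_n|F_n(z)|}\le\frac1{t_n}.$$
Choose $E$ of norm $\delta$ such that $\mu_n(z)$ is an eigenvalue of $S_n+E$. By stability, the analytic function
$$w\mapsto\varphi_{k_n}(S_n+wE)-\varphi_{k_n}(S_n)$$
is bounded by $2C$ for $|w|\le1/(t_n\delta)$. It vanishes at $0$, so the Schwarz lemma gives
$$|Q_n(z)|\le\|\varphi_{k_n}(S_n+E)\|\le\|\varphi_{k_n}(S_n)\|+\frac{2C}{|F_n(z)|}.$$
In the limit, $|QF|\le2C$ wherever $|F|>1$. Consequently,
$$|QF|\le\max\{2C,|Q|\}\quad\text{on }\mathbb C. \tag{2.14}$$

*Step 4: comparison of growth.* For a nonzero entire function $G$ of exponential type, let
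$$H_G(\phi)=\limsup_{x\to\infty}x^{-1}\log|G(xe^{i\phi})|$$
be its indicator. We use three classical facts [11, Chapters I, III and V].

* $H_G$ is finite, and $H_G(0)+H_G(\pi)\ge0$.
* A function of exponential type that is bounded on a line has completely regular growth.
* The indicator of a product is the sum of the indicators if one factor has completely regular growth.

The function $F$ is bounded on the imaginary axis, and $H_F(0)=u_0$ by the Paley-Wiener theorem. Hence (2.14) implies
$$H_Q(0)+u_0\le\max\{0,H_Q(0)\}.$$
Since $u_0>0$, this forces $H_Q(0)\le-u_0$. Therefore $H_Q(\pi)\ge u_0\ge1-\theta>\lambda V$, contradicting (2.13). □

The lower bound concerns coefficients prescribed for the whole sequence of systems. It makes no claim about methods, such as GMRES, whose coefficients depend on the iterates.

We can also decide when one parameter is enough. Put
$$\omega_*=\inf_{\mu\in K\setminus\{1\}}2\operatorname{Re}\frac1{1-\mu}\in[1,\infty].$$
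This is the upper endpoint of the semiconvergence interval in [22, Theorem 2.1], with the eigenvalues replaced by $K$.

**Corollary 2.1.** *Assume (2.1).*

(i) *A stable stationary method with $\omega>0$ has $\omega\le\omega_*$. If $V_0<\omega_*$, the cycle in Theorem 2.1 can be chosen so that all but an arbitrarily small proportion of its parameters equal a single real number.*

(ii) *$\omega_*\le V(K)$. If $\omega_*<\infty$, equality holds if and only if $K$ contains the circle $|1-\omega_*+\omega_*\mu|=1$.*

*Proof.* For $\omega>0$, the polynomial $f=1-\omega+\omega\mu$ is bounded by $1$ on $K$ exactly when $\omega\le\omega_*$. So (i) follows from Lemma 2.2(ii), and from using this $f$, with $V_0<\omega<\omega_*$, in the proof of Theorem 2.1. For finite $\omega\le\omega_*$, Lemma 2.1(i) gives $V(K)=\omega V(f(K))$. Now (ii) follows from $V(f(K))\ge1$ and Lemma 2.1(ii). □

## 3. Applications

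Let $P_n$ be irreducible transition matrices with stationary distributions $\pi_n$. The power method has $T_n=P_n^T$, and $X_n$ consists of the vectors with sum zero. We use the $\ell^1$ norm. Let
$$d_n(j)=\max_x\|P_n^j(x,\cdot)-\pi_n\|_{TV}.$$
The chains have a *total variation cutoff* at $t_n\to\infty$ if $d_n(\lfloor ct_n\rfloor)$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$ [12].

**Theorem 3.1.** *Reversible chains with a total variation cutoff at $t_n$ satisfy Definition 2.2. Hence their optimum stable iteration count is $t_n/V(K)$, in the sense of Theorem 2.3.*

*Proof.* Condition (2.10) follows from $\|S_n^j\|\le2d_n(j)$.

For (2.11) we use a maximal inequality, an idea taken from Basu, Hermon and Peres [1]. Let $J=\lceil(1-\theta/2)t_n\rceil$. There are a state $x$ and a set $B$, depending on $n$, with $P_n^J(x,B)\to1$ and $\pi_n(B)\to0$. Put $f^*=\sup_{i\ge0}P_n^i1_B$, so that $0\le f^*\le1$.

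Starr's inequality [20] states that $\|\sup_i|P^{2i}f|\|_2\le2\|f\|_2$ in $L^2(\pi)$ for a reversible chain. Applied to $1_B$ and $P_n1_B$, it gives $\pi_n(f^*)\le4\pi_n(B)^{1/2}\to0$. For every $j\le J$ we have $P_n^jf^*(x)\ge P_n^J(x,B)$, so
$$(P_n^jf^*)(x)-\pi_n(f^*)\ge1-o(1)$$
uniformly in $j$. Now apply the sum in (2.11) to the point mass at $x$ minus $\pi_n$, and pair the result with $f^*$. This proves (2.11). □

**Example 3.1.** *Stability and cutoff are both needed.*

Let $R$ be the simple random walk on $\{0,1\}^n$. The lazy walk $(I+R)/2$ has a total variation cutoff at $\frac12n\log n$ [12]. Since $\|2S_n-I\|\le1$, the set $K$ lies in the disc $|2\mu-1|\le1$.

Let $u_j$ be the uniform distribution on the vertices of weight $j$. Then $Ru_j=(1-j/n)u_{j+1}+(j/n)u_{j-1}$. For $|\zeta|=1$ and $\zeta\ne1$, the vector
$$x=\sum_{0\le j<\sqrt n}\zeta^{-j}(u_j-u_0)$$
has sum zero and norm $\sqrt n+O(1)$, while $\|Rx-\zeta x\|_1=O(1)$. So $K$ contains the boundary of the disc, and $V(K)=\omega_*=2$.

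The optimum stable count is therefore $\frac14n\log n$, even though the eigenvalues $1-j/n$ of $S_n$ are real. Without stability, the polynomials $\varphi_k=\prod_{j=1}^k\big(1-k(1-\mu)/j\big)$ give $\varphi_n(S_n)=0$ after only $n$ steps.

For the lazy walk on a directed cycle of length $n$, Fourier modes show that $K$ is the circle $|2\mu-1|=1$, so again $V(K)=2$. The basic iteration needs order $n^2$ steps. The arithmetic means of the iterates form a stable method and need only $O(n/\varepsilon)$ steps, because $\|(I-S_n)^{-1}\|=O(n)$. Thus (2.12) fails if $t_n$ is merely the mixing time.

**Example 3.2.** We return to the system $(I-P)x=0$ of [22]. Here $P$ has order $n$, and its nonzero entries are
$$P_{12}=P_{n,n-1}=1,\qquad P_{i,i-1}=q,\quad P_{i,i+1}=p=1-q\quad(1<i<n).$$
Let $T_n$ be the Gauss-Seidel matrix. To match the residual stopping criterion of [22], give $X_n$ the norm $\|(I-P)x\|_2$. Assume $\frac12<q<1$, and put
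$$v=\frac{q-p}{p},\qquad\alpha=\arccos\frac1{2q}.$$

**Theorem 3.2.** *In Example 3.2, condition (2.1) holds, there is a cutoff at $t_n=n/v$, and the following statements are true.*

(i) *Stationary extrapolation with $\omega>0$ is stable if and only if $\omega\le\omega_*=1+q$.*

(ii) *For fixed $0<\omega<1+q$ and $0<\varepsilon<1$,*
$$(1-o(1))\frac n{\omega v}\le k_n(\varepsilon)\le\frac n{\omega v}+O(\sqrt n).$$

(iii) *The optimum count over all stable methods, in the sense of Theorem 2.3, is $n/(vV(K))$, where*
$$vV(K)=\frac{\pi}{\pi-2\alpha}\,\cot\frac\alpha2\,\tan\frac{\pi\alpha}{2\pi-4\alpha}. \tag{3.1}$$

*Proof.* Use the differences $d_i=x_{i+1}-x_i$, $1\le i<n$, as coordinates on $X_n$. The residual has entries $-d_1$, then $qd_{i-1}-pd_i$ for $1<i<n$, then $d_{n-1}$. Its norm therefore lies between $(q-p)\|d\|_2$ and $2\|d\|_2$. One Gauss-Seidel sweep gives
$$d_1'=pd_2,\qquad d_i'=qd_{i-1}'+pd_{i+1}\quad(2\le i\le n-2),\qquad d_{n-1}'=0.$$
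So $S_n$ is block upper triangular, with uniformly bounded blocks and diagonal blocks $0$, $\mathcal T$, $0$. The middle block $\mathcal T=(a_{j-i})$ is the Toeplitz matrix with symbol
$$a(z)=\sum_la_lz^l=\frac{pz^2}{z-q},\qquad a(1)=1,\quad a'(1)=-v.$$

*The limit spectrum.* The inverses of the finite Toeplitz sections of a continuous symbol are eventually bounded if and only if the symbol has no zero and has winding number zero [3, Chapter 2]. The winding number of $a$ about $0$ is one, so the zero blocks add nothing. Hence $K$ consists of the curve $a(\{|z|=1\})$ and the points about which it has nonzero winding number.

For $|z|=1$ and $z\ne1$, partial fractions give
$$2\operatorname{Re}\frac1{1-a(z)}=\frac1{q-p}\Big(2q^2\operatorname{Re}\frac1{q-pz}-p\Big)\ge\frac{2q^2-p}{q-p}=1+q,$$
with equality at $z=-1$. Since $K$ lies in the convex hull of the curve, $\omega_*=1+q$.

*Upper bounds.* Let $0<\omega\le1+q$. Write $a_\omega=1-\omega+\omega a$, and use the same subscript for the extrapolated matrices. On the unit circle,
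$$|a_\omega|^2\le1-\omega(1+q-\omega)|1-a|^2. \tag{3.2}$$
Thus $\|\mathcal T_\omega\|_2\le1$. The two scalar blocks equal $1-\omega$, so the block structure gives, for any fixed $\rho\in(|1-\omega|,1)$,
$$\|S_{n,\omega}^k\|\le C\max_{0\le j\le k}\rho^{k-j}\|\mathcal T_\omega^j\|_2. \tag{3.3}$$
This proves (2.1) and, with Lemma 2.2(iii) and Corollary 2.1, part (i).

Now let $\omega<1+q$. On the circle, $|1-a(z)|$ is at least a positive multiple of $|z-1|$. So (3.2) shows that $|a_\omega|<1$ for $z\ne1$, and that
$$\log a_\omega(e^\zeta)=-\omega v\zeta+\sigma\zeta^2+O(\zeta^3)\quad\text{with }\sigma>0.$$
It follows that $\max_{|z|=e^\tau}\log|a_\omega(z)|\le-\omega v\tau+C\tau^2$ for small $\tau>0$. Conjugation by $\operatorname{diag}(e^{\tau j})$ turns $\mathcal T_\omega$ into the Toeplitz matrix with symbol $a_\omega(e^\tau z)$. Together with (3.3), this gives
$$\|S_{n,\omega}^k\|\le C\exp\big(\tau(n-k\omega v)+Ck\tau^2\big).$$
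The choice $\tau=n^{-1/2}$ proves the upper bound in (ii) and, for $\omega=1$, condition (2.10).

*Lower bounds.* Fix $\theta\in(0,1)$ and a smooth nonzero function $\chi\ge0$ with compact support in $(0,\theta/2)$. For $k\omega v\le(1-\theta/2)n$, put
$$d^{(k)}_i=\chi\big((i-k\omega v)/n\big).$$
These vectors vanish near both ends of the index range. Since $a_\omega(1)=1$ and $a_\omega'(1)=-\omega v$, Taylor's formula shows that each entry of $S_{n,\omega}d^{(k)}-d^{(k+1)}$ is $O(n^{-2})$. By stability,
$$\|S_{n,\omega}^kd^{(0)}-d^{(k)}\|_2=O(n^{-1/2}).$$
The residual norm of $d^{(k)}$ is $(q-p)\|\chi\|_{L^2}\sqrt n\,(1+o(1))$, uniformly in $k$. Hence $\|S_{n,\omega}^k\|\ge1-o(1)$ throughout this range, which completes (ii).

For $\omega=1$, sum $d^{(j)}$ over the range in (2.11). The result has nonnegative entries with total of order $n^2$, so its norm is at least of order $n^{3/2}$. The initial norm has order $n^{1/2}$, and the accumulated error is $O(n^{1/2})$. This proves (2.11).

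*The Green function.* With $w=1/z$, the equation $a(z)=\mu$ becomes $\mu=p/(w-qw^2)$, and its roots are $w$ and $1/q-w$. A point $\mu$ lies outside $K$ exactly when one root is inside the unit circle and the other is outside. So $w\mapsto p/(w-qw^2)$ maps the lune
$$\{|w|<1,\ |w-1/q|>1\}$$
conformally onto the complement of $K$ in the extended plane. It sends $0$ to $\infty$ and the boundary point $w_1=p/q$ to $1$, and $|d\mu/dw|=v$ at $w_1$.

The lune has vertices $e^{\pm i\alpha}$. The function
$$\xi=\frac{2\pi}{\pi-2\alpha}\Big(\frac{\pi-\alpha}2-\frac1{2i}\log\frac{e^{i\alpha}-w}{e^{-i\alpha}-w}\Big)$$
maps it onto the strip $0<\operatorname{Re}\xi<\pi$. It sends $w_1$ to $0$ and $0$ to $\xi_0=\pi-\pi\alpha/(\pi-2\alpha)$, and
$$\Big|\frac{d\xi}{dw}(w_1)\Big|=\frac\pi{\pi-2\alpha}\cot\frac\alpha2.$$
The Green function of the strip with pole $\xi_0$ is
$$\log\left|\frac{\sin((\xi+\xi_0)/2)}{\sin((\xi-\xi_0)/2)}\right|,$$
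and its derivative at $0$ along the real axis is $\cot(\xi_0/2)$. The chain rule and Lemma 2.1(i) give (3.1). □

The parameter that minimizes the convergence factor [22, Theorem 3.2] tends to $1/(1-2pq)$ as $n\to\infty$. Since
$$(1+q)(1-2pq)-1=q(2q^2-1),$$
this limit is unstable for $1/2<q<1/\sqrt2$, and is smaller than the best stable parameter for $q>1/\sqrt2$.

The experiments in [22] use $q=0.9$. Then $v=8$, $\omega_*=1.9$ and $V(K)\approx2.33$. Table 3.1 compares our leading terms with the counts reported there for one initial vector and tolerance $10^{-6}$.

**Table 3.1.** Extrapolated Gauss-Seidel method, $q=0.9$, $n=3000$.

| Method | Leading term | Count in [22] |
|---|---|---|
| $\omega=1$ | 375 | 476 |
| $\omega=1.21951$ (eigenvalue optimum) | 308 | 383 |
| $\omega=1.3$ | 288 | 356 |
| $\omega=1.7$ | 221 | 259 |
| $\omega=1.9$ | 197 (limit as $\omega\uparrow1.9$) | 224 |
| Optimum over all stable methods | 161 | not tested |

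The best parameter tested in [22] for this size is exactly $1+q$. For $\omega<1.9$, the excess of the reported counts over the leading terms is consistent with the $O(\sqrt n)$ term in Theorem 3.2(ii). The discrepancy with the eigenvalue optimum was attributed in [22] to the singularity of $I-P$. The proof above identifies a more specific cause, present in exact arithmetic: the error must travel across the chain, and it moves $\omega v$ states per step.
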